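\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Cat}{\operatorname{Cat}}

\begin{document}
\title[Onset of equipartition for hierarchical structures]
{The onset of equipartition for hierarchical structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large a size-conditioned \emph{multitype Galton--Watson tree} must be, in the worst case, before its \emph{asymptotic equipartition property} holds to a fixed small accuracy. We consider irreducible branching kernels on $k$ types, each of which can die out, with at most $D$ children per vertex and nonzero probabilities at least $\delta$, for fixed $D\ge2$ and $\delta\le 1/8$. The size required is $\exp(\Theta(k))$ if the Perron root is at most $1$, and $\exp(\Theta(D^k))$ if it is unrestricted. It is doubly exponential even when the Perron root is at most $1+2^{-k/30}$. For example, a source of entropy below $1.1$ bits per vertex can require $2n-O(\log n)$ bits at all odd sizes $n$ up to $2^{2^{k/4}}$. We also show that, without criticality, approximating the entropy within $0.4$ bits is PosSLP-hard.
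\end{abstract}
\maketitle

\section{Introduction}

An asymptotic equipartition property (AEP) says that a random structure with $n$ units can be described in about $nH$ nats, where $H$ is the entropy of the source. To use it for coding, one has to know how large $n$ must be and how to compute $H$. We study both questions for tree-structured data.

Doku-Amponsah \cite[Theorem~2.1]{DA} proved an AEP for irreducible, critical multitype Galton--Watson trees with bounded offspring, conditioned on their size. The proof rests on the large deviation principle of Dembo, M\"orters and Sheffield \cite{DMS}. It is remarked in \cite[Section~3.1]{DA} that conditioning removes the distinction between critical and noncritical trees. This suggests that criticality is only a normalisation.

Two lines of work bear on this remark. The first concerns one fixed kernel. The reduction to the critical case by exponential tilting is due to Kennedy \cite{Ke} for one type; see \cite{Pe,PT} for several types. Gaussian limit laws for strongly connected systems were obtained by Drmota \cite{Dr}. More recent results include scaling limits and height bounds \cite{ABST}, and samplers that use an asymptotically optimal number of random bits \cite{BD}. The constants in these results depend on the kernel. We know of no earlier determination of how the size needed for equipartition grows with the alphabet.

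The second line concerns the complexity of unconditioned branching processes. Etessami and Yannakakis \cite{EY} showed that comparing an extinction probability with a threshold is PosSLP-hard, and that for the more general recursive Markov chains even approximating a termination probability is hard. Etessami, Stewart and Yannakakis \cite{ESY} showed that extinction probabilities of branching processes can nevertheless be approximated in polynomial time.

In this paper we show that criticality marks the limit of the quantitative AEP.
\begin{itemize}
\item {\bf Up to criticality} the theorem of \cite{DA} improves to a uniform concentration inequality. It takes effect at sizes exponential in the number of types, and this is optimal.
\item {\bf Beyond criticality} doubly exponential sizes can be necessary, and we find the exact order of the exponent. The entropy also becomes hard to approximate, in contrast with the extinction probability.
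\end{itemize}

The core result is Theorem~\ref{onset}. Its upper bounds combine the usual martingale method based on the Poisson equation, see \cite{GO}, with a uniform lower bound for the probability of having exactly $n$ vertices. That bound is a quantitative version, for bounded offspring, of \cite[Lemma~3.1]{DMS}. The comparison of survival probabilities along paths in Lemma~\ref{quad} is as in \cite[Lemma~3.10]{ESY}. Our examples borrow two devices from \cite{EY}: repeated squaring, and the simulation of arithmetic circuits by offspring rules.

\subsection{A model for hierarchical sources}
Let $\X$ be a finite set of types, $\mu$ a probability measure on $\X$, and $\Q\{\,\cdot\mid a\}$, for $a\in\X$, a probability measure on finite words over $\X$. The root receives a type with law $\mu$. Each vertex of type $a$ independently receives an ordered list of children, whose word of types has law $\Q\{\,\cdot\mid a\}$. We write $X$ for the resulting typed planar tree and $|T|$ for its number of vertices.

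A \emph{rule} is a pair $(a,c)$ with $\Q\{c\mid a\}>0$. Let $M(a,b)$ be the mean number of children of type $b$ of a vertex of type $a$, and let $\lambda$ be the Perron root of $M$. The kernel is \emph{critical} if $\lambda=1$. Given an integer $D\ge2$ and $0<\delta\le1/8$, we call $(\mu,\Q)$ a \emph{$(D,\delta)$-source} if
\begin{itemize}
\item $M$ is irreducible;
\item every type is the root of a finite tree of positive probability, and some rule has at least two children;
\item every rule has at most $D$ children and probability at least $\delta$.
\end{itemize}
Every kernel covered by \cite[Theorem~2.1]{DA} that can produce a finite tree meets these conditions for some $D$ and $\delta$. Without a lower bound on the probabilities no uniform statement is possible, even for Markov chains on a fixed alphabet.

We call $n$ \emph{admissible} if $\prob\{|T|=n\}>0$. For such $n$ we put $\prob_n=\prob\{\,\cdot\mid |T|=n\}$ and $P_n(x)=\prob_n\{X=x\}$. Logarithms are natural.

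\subsection{The entropy of a source}
For a finite typed tree $x$, let $\Q(x)$ be the product of the probabilities of the rules used at its vertices. Put $G_a(z)=\sum_x\Q(x)z^{|x|}$, the sum being over finite trees with root type $a$. By Lemma~\ref{tilt} below, these series have a common radius of convergence $\rho\in[1,\infty)$, and the numbers $y_a=G_a(\rho)$ are finite. Moreover
\begin{equation}\label{tiltdef}
\tQ\{c\mid a\}=\frac{\rho}{y_a}\,\Q\{c\mid a\}\prod_i y_{c_i}
\end{equation}
is a critical kernel, and it gives the same law as $\Q$ conditionally on the size and the root type. Let $\tM$ be its mean matrix and $\pi$ the probability vector with $\pi\tM=\pi$. The \emph{entropy} of the source is
\begin{equation}\label{entropy}
H=-\sum_{a,c}\pi(a)\,\tQ\{c\mid a\}\log\tQ\{c\mid a\}.
\end{equation}
For critical sources $\tQ=\Q$, so $H$ is the entropy of \cite{DA}.

Section~2 states the results. In Section~3 we first estimate the change of measure \eqref{tiltdef} and prove the upper bounds. We then construct the examples.

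\section{Statement of main results}

\subsection{The onset of equipartition}
We begin with a form of the AEP that holds at every size.

\begin{theorem}\label{conc}
There is a constant $C=C(D,\delta)$ such that, for every $(D,\delta)$-source with at most $k$ types, every admissible $n$ and every $0<\eps\le1$,
\begin{equation}\label{conceq}
\prob_n\Big\{\Big|-\tfrac1n\log P_n(X)-H\Big|\ge\eps\Big\}
\le\exp\Big(L\log^2(3n)-\frac{\eps^2n}{L}\Big),
\end{equation}
where one may take
\begin{itemize}
\item[(i)] $L=C^k$ if $\lambda\le1+(\delta^4/4)^k$;
\item[(ii)] $L=C^{D^k}$ in all cases.
\end{itemize}
\end{theorem}

Now fix $D$, $\delta$ and $0<\eps\le1/3$. Define the \emph{onset} $N(k,\Lambda)$ as the least $N$ such that the left side of \eqref{conceq} is at most $\eps$ for all $(D,\delta)$-sources with at most $k$ types and $\lambda\le\Lambda$, and all admissible $n\ge N$.

\begin{theorem}\label{onset}
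As $k\to\infty$, with implied constants depending only on $D,\delta,\eps$,
\begin{itemize}
\item[(i)] $\log N(k,\Lambda)=\Theta(k)$, uniformly for $1\le\Lambda\le1+(\delta^4/4)^k$;
\item[(ii)] $\log N(k,\infty)=\Theta(D^k)$;
\item[(iii)] $\log\log N(k,1+2^{-k/30})=\Theta(k)$.
\end{itemize}
The lower bound in \emph{(i)} is attained by critical sources. All three lower bounds remain true if $H$ is replaced by any number depending on the source and on $n$.
\end{theorem}

{\bf Interpretation.} The onset passes from exponential to doubly exponential within an exponentially small window above $\lambda=1$. By the last assertion, no finite-size correction to $H$ can shorten the delay, because the information per vertex is not concentrated at all. A supercritical tree does have the conditional law of a critical one. However, that critical kernel can have doubly exponentially small entries although no nonzero entry of $\Q$ is below $1/8$.

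\subsection{Coding and computing the entropy}
Before the onset, the entropy can underestimate the cost of coding by almost a factor of two.

\begin{theorem}\label{coding}
For every sufficiently large $k$ there is a $(2,\frac1{16})$-source with at most $k$ types and $H<1.1\log2$ that has the following property. Every odd $n\le2^{2^{k/4}}$ is admissible, and every set of trees of $\prob_n$-probability at least $1/2$ has at least $4^n/(16n^2)$ elements.
\end{theorem}

Thus $1.1n$ bits eventually suffice for this source, with vanishing error. Yet throughout the stated range, every fixed-length code with error probability at most $1/2$ uses at least $2n-2\log_2n-4$ bits.

For a critical kernel with rational entries, \eqref{entropy} can be approximated in polynomial time by solving a linear system for $\pi$. Our last result limits any extension of this. Recall that \emph{PosSLP} asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive. It captures polynomial time with unit-cost exact arithmetic, and the sum-of-square-roots problem reduces to it \cite{ABKM}.

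\begin{theorem}\label{hard}
From an instance of \emph{PosSLP} one can construct in polynomial time a $(2,\frac1{16})$-source, with all probabilities multiples of $\frac1{16}$, such that $H<1.1\log2$ if the answer is yes, and $H>1.9\log 2$ if it is no.
\end{theorem}

\section{Proof of main results}

In Subsections 3.1--3.4 we fix a $(D,\delta)$-source with exactly $k$ types. This is enough, since the hypothesis in Theorem~\ref{conc}(i) becomes stronger and both conclusions become weaker as $k$ grows. The letter $C$ denotes constants that depend only on $D$ and $\delta$.

\subsection{Some useful lemmas}
A \emph{context} is a finite typed tree in which some leaves are designated as \emph{holes} and every other vertex uses a rule. Its size and its weight $\Q(x)$ take only these other vertices into account. Any tree or context with the right root type may be substituted into a hole. Let $s(a)$ be the least size of a tree of positive weight with root type $a$, and set
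\[S=13D^{k+1}.\]
Following a shortest path between two types gives contexts of size $O(kD^k)$. Theorem~\ref{onset}(ii) requires us to remove the factor $k$.

\begin{lemma}\label{contexts}
For all types $a,b,b'$ we have $s(a)\le D^k$. There is a context of size at most $S$ with root type $a$ and a single hole, of type $b$. There is also one with exactly two holes, of types $b$ and $b'$.
\end{lemma}

\begin{proof}
Fix a minimal tree $t(a)$ for each $a$. The subtrees at the children of its root are minimal and strictly smaller. By induction, the $j$th smallest of the numbers $s(a)$ is at most $1+D+\dots+D^{j-1}\le D^j$. Hence $\sum_as(a)\le2D^k$. No type repeats along a branch of $t(a)$, so $s(a)\le D^j$ whenever $t(a)$ uses at most $j$ types.

We order the types as $b_1=b,b_2,\dots,b_k$ so that each $b_{j+1}$ is the root type of a context with a single hole, of type $b_i$ for some $i\le j$, and of size at most
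\begin{equation}\label{step}
s(b_{j+1})+D\big(s(b_i)+D^{k-j}\big).
\end{equation}
Suppose $B_j=\{b_1,\dots,b_j\}$ has been chosen. If $t(e)$ contains a type of $B_j$ for some $e\notin B_j$, take $b_{j+1}=e$ and replace the subtree at such a vertex by a hole.

Otherwise $s(e)\le D^{k-j}$ for every $e\notin B_j$. By irreducibility, some type outside $B_j$ has a rule with a child in $B_j$; call this type $b_{j+1}$. Among the children of that rule with type in $B_j$, make a hole of one with the largest value of $s$. Give all other children minimal trees. The bound \eqref{step} holds in both cases.

Now concatenate these contexts, starting from $a$, until $b$ is reached. The indices strictly decrease, so each type occurs at most once as a root and once as a hole. The total size is at most $2D^k+D(2D^k+D^k)\le4D^{k+1}$.

For two holes, go from $a$ to a type having a rule with at least two children, and use that rule. Lead two of the children to $b$ and $b'$, and give the others minimal trees. The size is at most $12D^{k+1}+1+(D-2)D^k\le S$.
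\end{proof}

A \emph{path} from $a$ to $b$ consists of distinct types $a=a_0,\dots,a_r=b$ and, for each $i<r$, a rule of $a_i$ having a child of type $a_{i+1}$. Its weight is the product of the probabilities of these rules. We call a kernel \emph{$\kappa$-connected} if all its rules have probability at least $\kappa$, and from each type to each other type there is a path of weight at least $\kappa$. The next lemma does not involve $\delta$, and we shall apply it to both $\Q$ and $\tQ$.

\begin{lemma}\label{quad}
Let $\nu$ be the probability vector with $\nu M=\lambda\nu$. For $0<z\le1$ put $w_a=1-G_a(z)$ and $W=\max_aw_a$. Then
\begin{equation}\label{quad1}
1-z+(z\lambda-1)\langle\nu,w\rangle\le\tfrac12D^2W^2.
\end{equation}
In particular, $W\ge\sqrt{1-z}/D$ if $\lambda=1$. If the kernel is $\kappa$-connected, then
\begin{equation}\label{quad2}
z\kappa^4W^2\le k\max(1,\lambda)^k\big(1-z+(\lambda-1)_+W\big).
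\end{equation}
\end{lemma}

\begin{proof}
Decomposing at the root gives
\begin{equation}\label{fix}
1-w_a=z\sum_c\Q\{c\mid a\}\prod_i(1-w_{c_i}).
\end{equation}
Each product is at most $1-\sum_iw_{c_i}+D^2W^2/2$. Averaging over $a$ with respect to $\nu$ yields \eqref{quad1}. For $\lambda=1$ this gives $(1-z)(1-W)\le D^2W^2/2$. The stated bound follows if $W\le1/2$, and is trivial otherwise.

If the rule $(a,c)$ has a child of type $b$, then $w_a\ge\Q\{c\mid a\}w_b$ by \eqref{fix}, and $\lambda\nu(b)\ge\nu(a)\Q\{c\mid a\}$. Multiplying along paths, we obtain
\[
\min_aw_a\ge\kappa W,\qquad \min_a\nu(a)\ge\frac{\kappa}{k\max(1,\lambda)^k}.
\]
Each product in \eqref{fix} is at least $1-\sum_iw_{c_i}$. For a rule $(e,c)$ with two or more children it is at least $1-\sum_iw_{c_i}+w_{c_1}w_{c_2}$. Averaging again gives
\[
z\nu(e)\kappa^3W^2\le(1-z)(1-\langle\nu,w\rangle)+z(\lambda-1)\langle\nu,w\rangle,
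\]
which implies \eqref{quad2}.
\end{proof}

\subsection{Change of measure}
The qualitative part of the next lemma is classical.

\begin{lemma}\label{tilt}
The series $G_a$ have a common radius of convergence $\rho\in[1,\infty)$, and $\delta^S\le y_a\le\delta^{-S}$. The kernel $\tQ$ is critical and produces finite trees almost surely. Conditionally on the size and the root type, it gives the same law as $\Q$. If $\lambda=1$, then $\tQ=\Q$.
\end{lemma}

\begin{proof}
Substitution into one-hole contexts shows that the radii agree. They are at least $1$ because $G_a(1)\le1$. Take a context of size $r\in[1,S]$ whose root and two holes have type $a$. It gives $G_a(z)\ge\delta^Sz^rG_a(z)^2$, so $G_a(z)\le\delta^{-S}z^{-r}$ for $0<z<\rho$. As $G_a$ is positive and increasing, $\rho<\infty$, and $y_a\le\delta^{-S}$ by monotone convergence. A minimal tree gives $y_a\ge\delta^S$.

Decomposition at the root shows that \eqref{tiltdef} is a probability kernel. For a tree or context $x$ with root type $a$, telescoping gives
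\begin{equation}\label{tele}
\tQ(x)=\frac{\rho^{|x|}\Q(x)}{y_a}\prod_{\text{holes }v}y_{x(v)}.
\end{equation}
Hence the conditional laws agree, and the generating functions of $\tQ$ are $G_a(\rho z)/y_a$. They equal $1$ at $z=1$ and have radius of convergence $1$.

Let $\tilde\lambda$ be the Perron root of $\tM$. Apply \eqref{quad1} to $\tQ$ and let $z\uparrow1$. Then $0<W\to0$, while $\langle\nu,w\rangle\ge W\min_a\nu(a)$. This forces $\tilde\lambda\le1$.

Suppose $\tilde\lambda<1$. Let $v>0$ be a right Perron vector and put $u=1+\theta v$. For small $\theta>0$ and some $z>1$ we have $z\sum_c\tQ\{c\mid a\}\prod_iu_{c_i}\le u_a$ for all $a$. Induction on the height of the trees gives $G_a(\rho z)/y_a\le u_a$, a contradiction. So $\tilde\lambda=1$.

Finally let $\lambda=1$. By \eqref{quad2} at $z=1$ we have $G_a(1)=1$, so $y\ge1$. Since $\prod_iy_{c_i}\ge1+\sum_i(y_{c_i}-1)$, we get $y\ge\rho(1+M(y-1))$. Averaging with $\nu$ gives $\rho\le1$. Thus $\rho=1$ and $y=1$.
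\end{proof}

Call $K\ge S$ a \emph{condition bound} if $\tQ$ is $K^{-1}$-connected and $K^{-1}\le y_a\le K$ for all $a$. Note that $K\ge k$.

\begin{lemma}\label{cond}
There is always a condition bound $K\le C^{D^k}$. If $\lambda\le1+(\delta^4/4)^k$, there is one with $K\le C^k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{tilt}, every rule has $\tQ$-probability at least $\delta^{1+(D+1)S}$. By \eqref{tele}, the one-hole contexts of Lemma~\ref{contexts} have $\tQ$-weight at least $\delta^{3S}$. Keep only the rules on the branch from the root to the hole, and erase cycles of types. This gives a path of at least the same weight. So $K=\delta^{-(D+2)S}$ is a condition bound.

Now assume $\lambda\le1+(\delta^4/4)^k$. The kernel $\Q$ is $\delta^k$-connected, so \eqref{quad2} at $z=1$ gives $W\le k2^{-k}\le1/2$. Therefore $y_a\ge G_a(1)\ge1/2$. Put $\theta=\delta2^{-D}$. If the rule $(a,c)$ has a child of type $b$, then
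\begin{equation}\label{edge}
1\ge\tQ\{c\mid a\}\ge\theta y_b/y_a.
\end{equation}
Hence $y_b/y_a\le\theta^{-k}$ for all $a,b$. A rule $(e,c)$ with two or more children gives
\[1\ge\theta y_{c_1}y_{c_2}/y_e\ge\theta^{k+1}y_{c_1},\]
so $\max_ay_a\le\theta^{-2k-1}$. Every rule thus has $\tQ$-probability at least $\theta^{2k+2}$. The ratios in \eqref{edge} telescope along a path, so every path has $\tQ$-weight at least $\theta^{2k}$. We may take $K=\max(S,\theta^{-2k-2})$.
\end{proof}

\subsection{The probability of the conditioning event}
Write $\tP_a$ for the law of the $\tQ$-tree with root type $a$, and put $p_a(n)=\tP_a\{|T|=n\}$.

\begin{lemma}\label{local}
Let $K$ be a condition bound and $o$ a type. If $p_o(n)>0$, then
\[p_o(n)\ge\exp\big(-K^C\log^2(3n)\big).\]
\end{lemma}

\begin{proof}
\emph{Step 1: a likely size at every scale.} For $R>0$ put
\[\phi(R)=\max_a\tE_a\min(1,|T|/R).\]
For $R\ge2$, $z=1-1/R$ and every integer $r\ge1$ we have
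\[(1-e^{-1})\min(1,r/R)\le1-z^r\le\min(1,r/R).\]
Lemma~\ref{quad} for $\tQ$ therefore gives
\[
\frac1{D\sqrt R}\le\phi(R)\le\frac{3K^3}{\sqrt R}\qquad(R\ge2).
\]
The upper bound also holds, trivially, for $R<2$. Let $B=(12DK^3)^2$, and observe that
\[
\min\Big(1,\frac rR\Big)\le\frac1B\min\Big(1,\frac{r}{R/B}\Big)+\mathbf 1\{R/B<r\le RB\}+\min\Big(1,\frac r{RB}\Big).
\]
For $R\ge2$ and a type $a$ attaining $\phi(R)$, it follows that
\[
\tP_a\{R/B<|T|\le RB\}\ge\frac1{D\sqrt R}-\frac{6K^3}{\sqrt{RB}}=\frac1{2D\sqrt R}.
\]
Taking $R=x/B$, we find for every $x\ge2B$ a type $a$ and an integer $r$ with
\begin{equation}\label{scale}
x/B^2<r\le x,\qquad p_a(r)\ge\frac1{2Dx^2}.
\end{equation}

\emph{Step 2: the lattice of sizes.} A \emph{loop} is a context with root type $o$ and a single hole, of type $o$. Put $S'=(D+2)S$. Let $\mathcal L$ be the set of sizes of loops that lie in $[1,S']$, and let $\omega=\gcd\mathcal L$. For each $a$, fix a context $Z_a$ of size at most $S$ with root type $o$ and two holes, of types $a$ and $o$.

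For every rule $(a,c)$, both $|Z_a|+s(a)$ and $|Z_a|+1+\sum_is(c_i)$ belong to $\mathcal L$. Thus $s(a)\equiv1+\sum_is(c_i)$ modulo $\omega$. Induction on trees gives
\begin{equation}\label{lattice}
p_a(r)>0\quad\Longrightarrow\quad r\equiv s(a)\equiv-|Z_a|\pmod\omega.
\end{equation}
Modulo $\min\mathcal L$, every multiple of $\omega$ is a sum of fewer than $\min\mathcal L$ elements of $\mathcal L$. Loops can be concatenated, so every multiple of $\omega$ that is at least $S'^2$ is the size of a loop.

\emph{Step 3: trees of size exactly $n$.} If $n<s(o)+S'^2$, a single tree gives $p_o(n)\ge\delta^n/K$ by \eqref{tele}, which suffices.

Otherwise set $x_0=n-s(o)-S'^2-S\ge-S$. As long as $x_i\ge2B$, choose $(a_i,r_i)$ from \eqref{scale} with $x=x_i$, and put $x_{i+1}=x_i-r_i-|Z_{a_i}|$. Then $-S\le x_{i+1}\le(1-B^{-2})x_i$. The procedure stops after $J\le1+B^2\log n$ steps, with $-S\le x_J<2B$. By \eqref{lattice}, the number
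\[
n-s(o)-\sum_{i<J}\big(r_i+|Z_{a_i}|\big)=x_J+S+S'^2
\]
is a multiple of $\omega$. It is at least $S'^2$, so we can fix a loop of this size.

Fill the hole of type $a_i$ in $Z_{a_i}$ with an arbitrary tree of size $r_i$. Concatenate the resulting $J$ loops and the fixed loop, and close the last hole with a minimal tree. Different choices give different trees of size $n$. By \eqref{tele} and \eqref{scale},
\[
p_o(n)\ge\Big(\frac{\delta^S}{2DKn^2}\Big)^J\,\frac{\delta^{2B+2S+S'^2}}{K}.
\]
Since $S\le K$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{conc} and upper bounds in Theorem~\ref{onset}}
By Lemma~\ref{cond}, it suffices to prove \eqref{conceq} with $L=K^C$ for any condition bound $K$. Let $h(a)$ be the entropy of $\tQ\{\,\cdot\mid a\}$. Then $0\le h\le\log K$ and $H=\langle\pi,h\rangle$. We first solve
\begin{equation}\label{poisson}
(I-\tM)\psi=h-H\qquad\text{with}\quad\|\psi\|_\infty\le K^3.
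\end{equation}

Choose $a_*$ with $\pi(a_*)\ge1/k$, and let $M'$ be the restriction of $\tM$ to the other types. By irreducibility its spectral radius is below $1$. Put $\psi(a_*)=0$, and $\psi=(I-M')^{-1}(h-H)$ on the other types. The equation holds away from $a_*$. It also holds at $a_*$, because both sides have $\pi$-mean zero.

For the bound, let $v=(I-M')^{-1}1$. From $\pi\tM=\pi$ we get
\[\pi(a_*)\sum_{b\ne a_*}\tM(a_*,b)v(b)=\sum_{b\ne a_*}\pi(b)\le1.\]
Also $v(a)\ge\tM(a,b)v(b)$ for $a,b\ne a_*$. A path from $a_*$ to $b$ of weight at least $1/K$ therefore gives $v(b)\le kK$. This proves \eqref{poisson}.

For each rule define
\[
\xi(a,c)=-\log\tQ\{c\mid a\}-H+\sum_i\psi(c_i)-\psi(a).
\]
Then $|\xi|\le\Xi:=(D+2)K^3$, and $\sum_c\tQ\{c\mid a\}\xi(a,c)=0$ by \eqref{poisson}. Reveal the rules of the tree in depth-first order, and let $Y_j$ be the sum of $\xi$ over the first $\min(j,|T|)$ vertices. This is a martingale under $\tP_o$. By Azuma's inequality,
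\[
\tP_o\big\{|Y_n|\ge\eps n/3\ \big|\ |T|=n\big\}\le\frac{2}{p_o(n)}\exp\Big(-\frac{\eps^2n}{18\,\Xi^2}\Big).
\]

Let $\mu_n$ be the law of the root type under $\prob_n$. A tree $x$ of size $n$ with root type $o$ has $P_n(x)=\mu_n(o)\tQ(x)/p_o(n)$. The terms involving $\psi$ telescope, so
\[
-\log P_n(x)-nH=-\log\mu_n(o)+\big(\log p_o(n)+\psi(o)\big)+Y_n.
\]
The first term on the right is at least $\eps n/3$ with $\prob_n$-probability at most $ke^{-\eps n/3}$. By Lemma~\ref{local}, $|\log p_o(n)|+|\psi(o)|\le L_0\log^2(3n)$ for some $L_0=K^C$.

If $\eps n/3\le L_0\log^2(3n)$, then \eqref{conceq} is trivial for $L\ge3L_0$. Otherwise its left side is at most
\[
ke^{-\eps n/3}+2\exp\Big(L_0\log^2(3n)-\frac{\eps^2n}{18\,\Xi^2}\Big).
\]
After enlarging $C$, this proves Theorem~\ref{conc}.

The right side of \eqref{conceq} is at most $\eps$ once $n/L^3$ exceeds a constant depending on $\eps$. This gives all the upper bounds in Theorem~\ref{onset}. \qed

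\subsection{Lower bounds in Theorem~\ref{onset}}
For odd $n$, the number of planar trees with $n$ vertices, each having zero or two children, is
\begin{equation}\label{cat}
\Cat(n)=\frac1n\binom n{(n-1)/2}\ge\frac{2^n}{2n^2}.
\end{equation}

{\bf The base kernel.} Fix integers $1\le r\le l$ and $m\ge0$. A \emph{block type} has a level $i\in\{0,\dots,l\}$ and is \emph{running}, \emph{ordinary} or \emph{fertile}. Let $o$ be the running type of level $0$. There are also \emph{bridge types} $g_0,\dots,g_m$. The rules are as follows, and we keep only the types reachable from $o$.
\begin{itemize}
\item A block vertex of level $i<l$ has one child, of level $i+1$. Ordinary and fertile vertices pass on their kind. The child of a running vertex is running with probability $1/2$; otherwise it is ordinary if $i<r$ and fertile if $i\ge r$.
\item At level $l$, an ordinary vertex has children $(o,o)$ or no child, each with probability $1/2$. A fertile vertex has children $(o,o)$. A running vertex has the single child $g_m$ or no child, each with probability $1/2$.
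\item Type $g_j$ has $D$ children of type $g_{j-1}$ if $j\ge1$. Type $g_0$ has children $(o,o)$.
\end{itemize}
A vertex of type $o$ thus starts a chain of $l+1$ vertices. The chain ends with no child, with $(o,o)$, or with $g_m$, with respective probabilities
\[
q_0=\tfrac12(1-2^{-r}+2^{-l}),\qquad q_2=\tfrac12(1+2^{-r}-2^{1-l}),\qquad q_g=2^{-l-1}.
\]
Every cycle of types passes through $o$, so the Perron root is determined by
\begin{equation}\label{perron}
2q_2\lambda^{-(l+1)}+2D^mq_g\lambda^{-(l+m+2)}=1.
\end{equation}

{\bf The source.} Make three versions of each block type: plain, marked $0$, and marked $1$. Block children of plain vertices are plain. Block children of marked vertices are marked with independent fair bits. The first child of $g_0$ is plain, and the second is marked with a fair bit. The root is a plain $o$ with probability $1/2$, and otherwise an $o$ marked with a fair bit.

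Every type leads to $g_0$, and $g_0$ leads to every type. We obtain a $(D,\frac18)$-source with at most $9(l+1)+m+1$ types. Forgetting the versions recovers the base tree, whatever the version of the root. In particular, the Perron root is still given by \eqref{perron}.

\begin{lemma}\label{split}
Put $\tau=\frac{q_g}{2q_0}(2q_2)^{-2D^m}$. Suppose that $n=(l+1)n'$ with $n'$ odd, and that $24n^3\tau\le1$. Then $n$ is admissible and, for every real $h$,
\[\prob_n\Big\{\Big|-\tfrac1n\log P_n(X)-h\Big|\ge\tfrac13\Big\}\ge\tfrac38.\]
\end{lemma}

\begin{proof}
Let $E$ be the event that no bridge type occurs. We estimate its probability in the base tree. Put
\[
y=\sqrt{q_0/q_2},\qquad t=(4q_0q_2)^{-1/2},\qquad z^{l+1}=\frac{t}{1+1/n'},\qquad u=\frac1{n'\tau}.
\]
Then $t\ge1$, $0<z\le t$, $u\ge1$ and $ty=1/(2q_2)$. Since $1+D+\dots+D^m\le2D^m$,
\[
z^{l+1}\big(q_0+q_2y^2+uq_g\,z^{1+D+\dots+D^m}y^{2D^m}\big)\le z^{l+1}\,2q_0(1+u\tau)=y.
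\]
Give each finite base tree $x$ the weight $\Q(x)z^{|x|}u^{j(x)}$, where $j(x)$ counts its vertices of type $g_m$. By the last display and induction on the height, the total weight of the trees with root type $o$ is at most $y$. Hence
\[
\prob\{|T|=n,\ E^c\}\le yz^{-n}/u\le e\,n'\tau\,yt^{-n'}.
\]
On the other hand, \eqref{cat} gives
\[
\prob\{|T|=n,\ E\}=\Cat(n')\,q_0^{(n'+1)/2}q_2^{(n'-1)/2}\ge\frac{yt^{-n'}}{2n'^2}.
\]
Thus $n$ is admissible and $\prob_n(E^c)\le6n^3\tau\le1/4$.

Condition on a base tree of size $n$ in $E$. The tree $X$ is then entirely plain or entirely marked, each with probability $1/2$. In the second case its $2^n$ markings are equally likely. The two resulting values of $-\frac1n\log P_n(X)$ therefore differ by $\log2>2/3$. At least one of them is at distance more than $1/3$ from $h$, and the lemma follows.
\end{proof}

Since $3/8>1/3\ge\eps$, any class containing this source has onset at least
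\[(24\tau)^{-1/3}-2(l+1),\]
whatever centring is used. It remains to choose the parameters.

(i) Take $r=l=\lfloor(k-10)/9\rfloor$ and $m=0$. Then $2q_2+2q_g=1$, so $\lambda=1$ by \eqref{perron}. Moreover $\tau\le2^{1-l}$. This gives $\log N(k,1)=\Omega(k)$.

(ii) Take $r=1$, $l=3$ and $m=k-37$. Then $2q_2=5/4$ and $\tau\le(4/5)^{2D^m}$. This gives $\log N(k,\infty)=\Omega(D^k)$.

(iii) Use the construction with $D=2$, which is allowed in every class. Take $r=\lfloor(k-10)/29\rfloor$, $l=3r$ and $m=2r$. Then $1+2^{-r-1}\le2q_2\le1+2^{-r}$. By \eqref{perron}, for large $k$,
\[
1<\lambda\le2q_2+2^{m+1}q_g\le1+2^{1-r}\le1+2^{-k/30}.
\]
Also $\tau\le(1+2^{-r-1})^{-2^{2r+1}}\le\exp(-2^{r-1})$. This gives $\log\log N(k,1+2^{-k/30})=\Omega(k)$ and completes the proof of Theorem~\ref{onset}. \qed

\subsection{Derivation of Theorems~\ref{coding} and~\ref{hard}}
We let two populations, of entropies one bit and two bits, compete for the vertices of the tree. An arithmetic circuit decides which one prevails.

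A \emph{circuit of depth $d$} has nodes in layers $0,\dots,d$. Layer $0$ consists of $e_1,e_2$, with $\val(e_i)=i$. Every other node $v$ has four inputs $v_1,\dots,v_4$ in the layer below, not necessarily distinct, and
\[\val(v)=\tfrac12\big(\val(v_1)\val(v_2)+\val(v_3)\val(v_4)\big).\]
The top layer consists of two nodes $U,V$, whose values are required to be distinct integers. All values are at most $2^{2^d}$. We delete the nodes on which neither $U$ nor $V$ depends.

Given a circuit, put $m=d+4$. The types of our source are the nodes of the circuit together with $a,b_0,b_1,g_0,\dots,g_m$. The root has type $b_0$. The rules are listed below, with probabilities in brackets.
\begin{align*}
a&\ \to\ \emptyset\ [\tfrac18],\quad(a,a)\ [\tfrac34],\quad(U)\ [\tfrac18];\\
b_i&\ \to\ \emptyset\ [\tfrac18],\quad(b_j,b_{j'})\ [\tfrac3{16}\text{ for each }j,j'\in\{0,1\}],\quad(V)\ [\tfrac18];\\
v&\ \to\ (v_1,v_2)\ [\tfrac12],\quad(v_3,v_4)\ [\tfrac12]\qquad\text{for $v$ above layer $0$};\\
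e_i&\ \to\ \emptyset\ [\tfrac i{16}],\quad(g_m)\ [1-\tfrac i{16}];\\
g_j&\ \to\ (g_{j-1},g_{j-1})\ [1]\quad(j\ge1),\qquad g_0\ \to\ (a,b_0)\ [1].
\end{align*}
Coinciding rules are merged. This is a $(2,\frac1{16})$-source.

\begin{lemma}\label{circuit}
Let $d\to\infty$. Uniformly over circuits of depth $d$, we have $H\to\log2$ if $\val(U)>\val(V)$, and $H\to2\log2$ if $\val(U)<\val(V)$.
\end{lemma}

\begin{proof}
Put $\eta=2^{-2^d}$. All estimates below hold once $d$ exceeds an absolute constant. Write $y_b=y_{b_0}=y_{b_1}$ and $\pi(b)=\pi(b_0)+\pi(b_1)$.

Under $\tQ$, a vertex of type $a$ has on average $\alpha=\frac32\rho y_a$ children of type $a$. A vertex of type $b_i$ has on average $\beta=\frac32\rho y_b$ children with types in $\{b_0,b_1\}$. The equation $\pi\tM=\pi$ gives
\begin{equation}\label{flow}
\pi(a)(1-\alpha)=\pi(g_0)=\pi(b)(1-\beta),
\end{equation}
so $\alpha,\beta<1$. The equation $y_a=\rho\big(\frac18(1+y_U)+\frac34y_a^2\big)$ and its analogue for $y_b$ can be written as
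\begin{equation}\label{disc}
(1-\alpha)^2=1-\tfrac38\rho^2(1+y_U),\qquad(1-\beta)^2=1-\tfrac38\rho^2(1+y_V).
\end{equation}
In particular $1\le\rho^2\le8/3$.

\emph{The values of the circuit.} We have $\rho y_{g_0}=(\rho y_a)(\rho y_b)<4/9$ and $\rho y_{g_j}=(\rho y_{g_{j-1}})^2$. Hence $y_{g_m}\le2^{-2^m}=\eta^{16}$. Induction on the layer $i$ of a node $v$ now gives
\[
1\le\frac{\rho y_v}{(\rho^2/16)^{2^i}\val(v)}\le(1+16\eta^{16})^{2^i}\le1+\frac\eta2.
\]
Let $\sigma=(\rho^2/16)^{2^d}\in[\eta^4,\eta^2]$. Values are at most $1/\eta$, so $0\le\rho y_v-\sigma\val(v)\le\sigma/2$ for $v=U,V$. Therefore
\begin{equation}\label{gap}
y_U,\,y_V\le2\eta,\qquad\rho\,|y_U-y_V|\ge\eta^4/2,
\end{equation}
and $y_U-y_V$ has the sign of $\val(U)-\val(V)$.

\emph{The auxiliary types are rare.} Compare each rule with the childless rule of the same type. This gives
\[\tQ\{(U)\mid a\}\le y_U,\qquad\tQ\{(V)\mid b_i\}\le y_V,\qquad\tQ\{(g_m)\mid e_i\}\le16\eta^{16}.\]
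The $\pi$-mass doubles from each layer to the layer below, and from $g_j$ to $g_{j-1}$. So the circuit has total mass at most $2^{d+2}\eta$, and the types $g_j$ have total mass at most $2^{m+5}\eta^{16}\le\eta^{15}$.

\emph{The prevailing population.} Suppose $\val(U)>\val(V)$. By \eqref{disc} and \eqref{gap}, $1-\beta\ge\eta^2/3$. Then \eqref{flow} gives $\pi(b)\le3\eta^{13}$. It follows that $\pi(a)\to1$ and, by \eqref{flow} again,
\begin{equation}\label{alpha}
0<1-\alpha\le2\eta^{15}.
\end{equation}
The probabilities $\tQ\{\,\cdot\mid a\}$ therefore tend to $(\frac12,\frac12,0)$. Every type has at most six rules, so $H\to\log2$.

If $\val(U)<\val(V)$, the same argument gives $\pi(b)\to1$ and $\beta\to1$. The probabilities $\tQ\{\,\cdot\mid b_i\}$ tend to $(\frac12,\frac18,\frac18,\frac18,\frac18,0)$, so $H\to2\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{coding}]
Take $d=\lfloor(k-10)/3\rfloor$ and the circuit with two nodes in each layer, of values $1=1\cdot1$ and $2=2\cdot1$. Let $\val(U)=2$ and $\val(V)=1$. The source has $3d+10\le k$ types. By Lemma~\ref{circuit}, $H<1.1\log2$ for large $k$.

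By \eqref{disc}, \eqref{gap} and \eqref{alpha}, $(1-\beta)^2\le4\eta^{30}+2\eta\le4\eta$. Under $\tQ$, a vertex of type $b_i$ has a child $V$ with probability at most $2\eta$. It has two children with probability $\beta/2\ge\frac12-\sqrt\eta$, and no child with probability at least $\frac12-2\eta\ge\frac12-\sqrt\eta$.

Let $E$ be the event that $V$ does not occur, and let $n\le\eta^{-1/4}$ be odd. By \eqref{cat},
\[
\tP_{b_0}\{|T|=n,\ E\}\ge\frac{(1-2\sqrt\eta)^n}{2n^2}\ge\frac1{4n^2}.
\]
A union bound over the first $n$ vertices in depth-first order gives $\tP_{b_0}\{|T|=n,\ E^c\}\le2n\eta$. Thus $n$ is admissible and $\prob_n(E^c)\le8n^3\eta\le1/4$.

The event $E$ contains $\Cat(n)2^{n-1}\ge4^n/(4n^2)$ trees of size $n$, all equally likely. A set of $\prob_n$-probability at least $1/2$ must contain at least a quarter of them. Finally, $\eta^{-1/4}=2^{2^{d-2}}\ge2^{2^{k/4}}$ for large $k$.
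\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
Replace the output $I$ of the program by $2I-1$. This is nonzero, and it is positive exactly when $I$ is. Represent every intermediate value as a difference $x=x^+-x^-$ of positive integers. Start from $1=2-1$ and use
\[
(x+y)^\pm=x^\pm+y^\pm,\qquad(x-y)^\pm=x^\pm+y^\mp,\qquad(xy)^\pm=x^+y^\pm+x^-y^\mp.
\]
Keep nodes of values $1$ and $2$ in every layer. A node can then form a product $\frac12(xy+xy)$ or a sum $\frac12(2x+2y)$, and it can copy a value by multiplying it by $1$.

In polynomial time we obtain a circuit with $\val(U)-\val(V)=2I-1$. Add copying layers until its depth exceeds a suitable absolute constant. Lemma~\ref{circuit} now gives the theorem.
\end{proof}

\end{document}
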